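\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage{apxproof}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{fact}{Fact}
\newtheoremrep{lemma}{Lemma}
\newtheoremrep{proposition}{Proposition}
\newtheoremrep{theorem}{Theorem}
\newtheoremrep{corollary}{Corollary}
\DeclareMathOperator{\lfp}{lfp}
\DeclareMathOperator{\cl}{cl}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\Go}{G^{\mathrm{o}}}
\newcommand{\Gb}{G^{\mathrm{b}}}
\newcommand{\dn}[1]{#1^{\downarrow}}
\newcommand{\up}[1]{#1^{\uparrow}}
\newcommand{\Stable}{\textsc{Stable}}

\begin{document}

\title{The Limits of Conditional Independence for Stable Fixpoints: Width, Recursion and Lattice Height}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Conditional independence splits a reasoning task into local tasks, and approximation fixpoint theory allows this to be done without fixing a logic. We determine how far such decompositions can go for the two-valued stable fixpoints of symmetric approximators over products of explicitly given finite lattices. Take any recursively enumerable class of signed dependency graphs, each with a bound $h$ on the height of its lattices, where $80\leq h\leq\infty$. Unless $\mathsf{FPT}=\mathsf{W}[1]$, existence of a stable fixpoint is decidable in polynomial time exactly when two numbers are bounded on the ancestors of the odd cycles. The first is a width, which measures a separator by the number of coordinates that determine it. The second is the minimum of $h$ and the number of coordinates needed to determine the input of a positive recursion. For bounded in-degree, every such class is polynomial, $\mathsf{W}[1]$-complete or $\mathsf{W}[2]$-hard, and a single family of graphs of bounded treewidth shows all three behaviours as $h$ varies. We obtain corresponding dichotomies for counting, for normal logic programs divided into modules, and, without any complexity assumption, for the size of factorised representations.
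\end{abstract}

\section{Introduction}

Probabilistic networks owe their efficiency to conditional independence: once the value of a separator is known, its two sides can be processed apart \citep{pearl}. Non-monotonic reasoning has several structural methods of its own. They exploit stratification \citep{vennekens}, the absence of odd cycles \citep{fages}, small sets of atoms that break all cycles through negation \citep{backdoors}, or small treewidth \citep{fichte,hecher}.

Approximation fixpoint theory (AFT) \citep{dmt} describes many non-monotonic logics by operators on lattices, and so offers a common setting for these methods. \citet{heyninck} defined conditional independence for such operators and used it to decompose the search for fixpoints. He observed that his notion is incomparable with treewidth. He also left open the search for more comprehensive graphical criteria, the notion of size appropriate to lattices other than powersets, and the role of context-specific independence. Behind these lies one question: \emph{which dependency structures make stable reasoning tractable, whatever the logic?}

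We answer this question for symmetric approximators over finite lattices. The answer involves a feature that constraint networks lack. Under the stable semantics, the two sides of a separator need not be independent given its value. They are independent given its \emph{history}, the sequence of values through which it was derived. A positive recursion can therefore send many messages through a single coordinate, and tractability depends on the height of the lattices as well as on their cardinality. The contributions are the following.

\noindent (1) We give a graphical criterion for conditional independence of stable fixpoints, and derive from it two parameters of a signed graph, the \emph{pivot width} $w$ and the \emph{load} $\lambda$.

\noindent (2) We show which substructures occur when either parameter is large (Theorem~\ref{thm:structure}).

\noindent (3) We classify all recursively enumerable classes of signed graphs with height bounds $80\leq h\leq\infty$ (Theorem~\ref{thm:main}). Existence of a stable fixpoint is polynomial if $w$ and $\min\{h,\lambda\}$ are bounded on the ancestors of the odd cycles, and $\mathsf{W}[1]$-hard otherwise. For bounded in-degree, we divide the hard classes into $\mathsf{W}[1]$-complete and $\mathsf{W}[2]$-hard ones. Counting has a dichotomy of the same form.

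\noindent (4) We show, without complexity assumptions, that the same boundary applies to representations built from unions and products. These may use different independencies in different contexts (Corollary~\ref{cor:fact}).

\noindent (5) We show that powerset lattices are already high enough for the load to matter. This classifies normal logic programs divided into modules, for running times single-exponential in the module size (Theorem~\ref{thm:lp}).

\noindent{\bf Outline of the Paper}: Section~\ref{sec:prelim} fixes notation. Section~\ref{sec:ci} treats conditional independence and defines the two parameters, and Section~\ref{sec:obstructions} studies graphs on which they are large. The classification is proved in Section~\ref{sec:complexity} and applied to logic programs in Section~\ref{sec:lp}. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss earlier work and open questions.

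\section{Background and Preliminaries}\label{sec:prelim}

\subsection{Lattices and Approximation Fixpoint Theory}

All lattices are finite. The \emph{height} of a lattice is the largest number of strict inequalities in a chain. The \emph{flat} lattice over a set $D$ consists of $\bot$, $\top$ and the pairwise incomparable elements of $D$. We work with products $\Lc=\bigotimes_{v\in V}\Lc_v$. We write $x_{|U}$ for the restriction of $x$ to $U\subseteq V$, and $x\otimes y$ for the combination of tuples over disjoint index sets.

An \emph{approximator} is a map $A:\Lc^2\to\Lc$ that is monotone in its first argument and antitone in its second. It stands for the symmetric approximating operator $\mathcal{O}(x,y)=(A(x,y),A(y,x))$ of \citet{dmt}. An element $x$ is a (two-valued) \emph{stable fixpoint} if $x=\lfp(A(\cdot,x))$.

\subsection{Logic Programming}

A normal logic program $\Pc$ is a finite set of propositional rules
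\[p\leftarrow p_1,\ldots,p_i,\mathrm{not}\ q_1,\ldots,\mathrm{not}\ q_j.\]
For sets of atoms $x,y$, let $A_\Pc(x,y)$ be the set of heads of the rules whose positive body atoms are in $x$ and whose negated atoms are outside $y$. The stable fixpoints of $A_\Pc$ are the stable models of $\Pc$ \citep{dmt}.

\subsection{Signed Graphs}

A \emph{signed graph} $G$ is a finite directed graph on a set $V$ whose arcs are positive or negative. Loops are allowed, as are two parallel arcs of opposite signs. Paths, walks and cycles in a directed graph are directed. A cycle is \emph{bad} if it has a negative arc, and \emph{odd} if it has an odd number of them. We write $\Gb$ and $\Go$ for the subgraphs induced by the vertices that can reach a bad cycle and an odd cycle, respectively.

A \emph{block} is a strong component of the graph formed by $V$ and the positive arcs. It is \emph{recursive} if it contains a cycle of positive arcs; all other blocks are singletons. The \emph{scope} $\widehat U$ of $U\subseteq V$ consists of $U$ and the parents of its members. The scope of a single vertex is a \emph{family}. The \emph{moral graph} $H$ is the undirected graph in which two vertices are adjacent if they lie in a common family. A subset of $V$ is \emph{connected} if it is connected in $H$.

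A \emph{tree decomposition} of $H$ assigns subsets of $V$, called bags, to the nodes of a tree. Every vertex and every edge must lie in a bag, and the bags containing a given vertex must form a subtree. We use two standard properties. Every clique lies in a bag. For every $W\subseteq V$ there is a bag $B$ such that no component of $H-B$ contains more than half of $W$.

A list of sets, or of walks, has \emph{congestion} $c$ if no vertex lies in more than $c$ of its entries.

\begin{fact}[\citealp{kkkk}]\label{fact:ep}
There is a non-decreasing function $\phi$ such that, for all $m$, every signed graph has a list of $m$ bad cycles with congestion $2$, or a set of at most $\phi(m)$ vertices meeting all bad cycles.
\end{fact}

The cited theorem is the same statement for the cycles of a directed graph that meet a prescribed vertex set. Our form follows by subdividing the negative arcs, prescribing the new vertices, and replacing each new vertex in the hitting set by the tail of its arc.

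\section{Conditional Independence and Stable Fixpoints}\label{sec:ci}

\begin{definition}
An approximator $A$ on $\bigotimes_{v\in V}\Lc_v$ \emph{respects} $G$ if $A(x,y)_v$ depends only on the values $x_u$ for positive arcs $u\to v$ and the values $y_u$ for negative arcs $u\to v$.
\end{definition}

Throughout this section, $A$ respects $G$. For $x\in\Lc$ and $U\subseteq V$, define a monotone operator on $\bigotimes_{v\in U}\Lc_v$ by
\[A^x_U(z)=A(z\otimes x_{|V\setminus U},x)_{|U}.\]
It depends only on $x_{|\widehat U}$. Our first lemma is a form of the splitting theorem of \citet{vennekens}.

\begin{lemmarep}\label{lem:blocks}
If $x$ is stable, then $x_{|U}=\lfp(A^x_U)$ for every $U\subseteq V$. Conversely, if this equation holds for every block $U$, then $x$ is stable.
\end{lemmarep}
\begin{appendixproof}
Fix any $x$ and $U$, and let $z=\lfp(A(\cdot,x))$. Let $u$ be the least fixpoint of the operator $B_U:u'\mapsto A(u'\otimes z_{|V\setminus U},x)_{|U}$. Since $z_{|U}$ is a fixpoint of $B_U$, we have $u\leq z_{|U}$. Hence $z'=u\otimes z_{|V\setminus U}$ satisfies $A(z',x)\leq z'$, so $z\leq z'$. Thus $z_{|U}=\lfp(B_U)$. If $z=x$, this is the first claim.

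For the converse, order the blocks so that positive arcs between blocks go forward. If $z$ and $x$ agree on all blocks before $C$, then $B_C=A^x_C$, so they agree on $C$. By induction, $z=x$.
\end{appendixproof}

Part of the graph can be discarded at once. For logic programs, the next lemma amounts to the known results on programs without odd cycles \citep{fages} and on stratified programs. Since $\Go$ and $\Gb$ are closed under parents, $A$ restricts to an approximator on each of them.

\begin{lemmarep}\label{lem:prune}
Restriction maps the stable fixpoints of $A$ onto the stable fixpoints over $\Go$, and bijectively onto those over $\Gb$.
\end{lemmarep}
\begin{appendixproof}
Both subgraphs are unions of strong components of $G$. By Lemma~\ref{lem:blocks}, restrictions of stable fixpoints are stable. To extend a stable fixpoint over one of the subgraphs, treat the remaining strong components $J$ in topological order. Substituting the values already chosen into both arguments of $A$ gives an approximator $A'$ over $J$. By Lemma~\ref{lem:blocks}, the possible values on $J$ are exactly its stable fixpoints.

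If $J$ has no bad cycle, it has no negative arc. Then $A'$ ignores its second argument and has exactly one stable fixpoint.

If $J$ has no odd cycle, all its closed walks have an even number of negative arcs. The parity of walks from a fixed vertex then partitions $J$ into $J_1$ and $J_2$, with positive arcs inside the parts and negative arcs between them. Therefore $\lfp(A'(\cdot,y))=\gamma_1(y_{|J_2})\otimes\gamma_2(y_{|J_1})$ for antitone maps $\gamma_1,\gamma_2$. The monotone map $\gamma_1\circ\gamma_2$ has a fixpoint $y_1$, and $y_1\otimes\gamma_2(y_1)$ is stable.
\end{appendixproof}

When we condition on a set $S$ of coordinates, which we call a \emph{pivot} following \citet{heyninck}, we also learn everything that $S$ determines.

\begin{definition}
A set $U\subseteq V$ is \emph{free} if each of its vertices is reachable in $G[U]$ from a bad cycle of $G[U]$. The \emph{closure} $\cl(S)$ is the complement of the largest free set disjoint from $S$. The \emph{rank} of $B\subseteq V$ is
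\[\rho(B)=\min\{|S| : B\subseteq\cl(S)\}.\]
\end{definition}

The largest free set exists because unions of free sets are free. Clearly $S\subseteq\cl(S)$, and $\cl$ is monotone. Maximality also gives:
\begin{equation}\label{eq:closure}
\cl(S)\setminus S\text{ contains no bad cycle, and its scope lies in }\cl(S).
\end{equation}

Let $T$ be the height of $\Lc$. The \emph{history} of a stable fixpoint $x$ is the sequence $z^0,\ldots,z^T$ given by $z^0=\bot$ and $z^{t+1}=A(z^t,x)$. Iteration of a monotone operator from $\bot$ reaches its least fixpoint within $T$ steps. Hence the histories of stable fixpoints are exactly the solutions of
\begin{equation}\label{eq:history}
z^0_v=\bot,\qquad z^{t+1}_v=A(z^t,z^T)_v\qquad(v\in V,\ 0\leq t<T).
\end{equation}
The equations for $v$ involve only the family of $v$.

\begin{lemmarep}\label{lem:determine}
The values of a stable fixpoint on $S$ determine its values on $\cl(S)$. Its history on $S$ determines its history on $\cl(S)$. Both can be computed with a number of evaluations of $A$ polynomial in $|V|+T$.
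\end{lemmarep}
\begin{appendixproof}
Treat the strong components $J$ of $G[\cl(S)\setminus S]$ in topological order. By \eqref{eq:closure}, $J$ contains no negative arc, and its outside parents lie in $S$ or in earlier components. So the operator $A^x_J$ is known, and $x_{|J}$ is its least fixpoint by Lemma~\ref{lem:blocks}.

The history on $S$ includes $x_{|S}$, and therefore gives $x_{|\cl(S)}$. By \eqref{eq:closure}, the equations \eqref{eq:history} then give $z^t$ on $\cl(S)\setminus S$ by induction on $t$.
\end{appendixproof}

This yields two forms of conditional independence. In both, the pivot may itself depend on the two sides.

\begin{propositionrep}\label{prop:ci}
Let $V_1,V_2,\cl(S)$ partition $V$, and let $x,x'$ be stable. Then $x_{|V_1\cup\cl(S)}\otimes x'_{|V_2}$ is stable in each of the following cases.
\begin{enumerate}
\item No scope of a block meets both $V_1$ and $V_2$, and $x,x'$ agree on $S$.
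\item No family meets both $V_1$ and $V_2$, and the histories of $x,x'$ agree on $S$.
\end{enumerate}
\end{propositionrep}
\begin{appendixproof}
By Lemma~\ref{lem:determine}, the agreement extends to $\cl(S)$. In the first case, the combined tuple coincides with $x$ or with $x'$ on the scope of each block, so Lemma~\ref{lem:blocks} applies. In the second case, the combined history coincides with one of the two histories on each family, so it solves \eqref{eq:history}.
\end{appendixproof}

\begin{example}
Histories cannot be replaced by values in the second case. Consider
\[\begin{array}{llll}
a\leftarrow\mathrm{not}\ a'. & a'\leftarrow\mathrm{not}\ a. & p\leftarrow a. & p\leftarrow q.\\
b\leftarrow\mathrm{not}\ b'. & b'\leftarrow\mathrm{not}\ b. & q\leftarrow b. & q\leftarrow p.
\end{array}\]
No family meets both $\{a,a'\}$ and $\{b,b'\}$. The stable models $\{a',b,p,q\}$ and $\{a,b',p,q\}$ agree on $S=\{p,q\}$, but derive these atoms in opposite orders. Their combination $\{a',b',p,q\}$ is not stable.
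\end{example}

There are thus two ways to handle a recursive block: cut through it and condition on histories, or keep it whole and determine its entire input. The following parameters govern the costs.

\begin{definition}
The \emph{pivot width} $w(G)$ is the least $k$ such that $H$ has a tree decomposition whose bags have rank at most $k$. The \emph{load} $\lambda(G)$ is the maximum of $\rho(\widehat C)$ over the recursive blocks $C$, and is $0$ if there are none.
\end{definition}

\begin{example}\label{ex:sun}
Let $G_n$ consist of a cycle $c_1\to\cdots\to c_n\to c_1$ of positive arcs, positive arcs $d_i\to c_i$, and negative loops at $d_1,\ldots,d_n$ and $c_1$. Then $G_n=G_n^{\mathrm o}$. With $c_0=c_n$, the bags $\{c_n,c_{i-1},c_i,d_i\}$ form a path decomposition of the moral graph, so $w(G_n)\leq4$. The scope of the recursive block contains all $n+1$ loops, so $\lambda(G_n)=n+1$.
\end{example}

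\section{Obstructions to Decomposition}\label{sec:obstructions}

We now show that a graph of large width or load contains many connected free sets that overlap little but can communicate. In Section~\ref{sec:complexity}, each of these sets will store one freely chosen value.

Say that $S$ \emph{halves} $W\subseteq V$ if no component of $H-\cl(S)$ contains more than half of $W$. The usual construction of tree decompositions from balanced separators carries over.

\begin{lemmarep}\label{lem:halve}
If $w(G)\leq k$, every $W\subseteq V$ is halved by a set of size at most $k$. Conversely, if every $W$ is so halved, then $w(G)\leq3k+1$. In that case a decomposition can be computed in time $|V|^{O(k+1)}$, together with a set $S$ for each bag $B$ such that $|S|\leq 3k+1$ and $B\subseteq\cl(S)$.
\end{lemmarep}
\begin{appendixproof}
For the first claim, take a bag that separates $W$ in a balanced way, and a set of size at most $k$ whose closure contains this bag.

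For the second, we first show that for all $S,W$ and every component $J$ of $H-\cl(S)$,
\[\cl(W\cup S)\cap J\subseteq\cl((W\cap J)\cup S).\tag{$*$}\]
Let $v\in J$ lie outside the right-hand side. Some bad cycle and some path from it to $v$ then avoid $(W\cap J)\cup S$. Their union is a connected free set avoiding $S$. It therefore avoids $\cl(S)$ and lies in $J$. So it also avoids $W$, and $v\notin\cl(W\cup S)$.

Write $\partial U$ for the set of $H$-neighbours of $U$ outside $U$. We recurse on pairs $(U,W)$ with $U\neq\emptyset$, $|W|\leq2k$ and $\partial U\subseteq\cl(W)$, starting from $(V,\emptyset)$. A call returns a decomposition of $H[U\cup\partial U]$ whose root bag contains $\partial U$.

Pick $u\in U$ and let $W'=W\cup\{u\}$. By exhaustive search, find a set $S$ of size at most $k$ that halves $W'$. The root bag is
\[B=\cl(W'\cup S)\cap(U\cup\partial U).\]
Each component $U'$ of $H[U\setminus B]$ lies in a component $J$ of $H-\cl(S)$, and $\partial U'\subseteq B\cap(J\cup\cl(S))$. By $(*)$, $\partial U'\subseteq\cl(W'')$ for $W''=(W'\cap J)\cup S$. Since $|W'\cap J|\leq k$, we may recurse on $(U',W'')$ and attach the result below $B$. Every call removes its vertex $u$, so there are at most $|V|$ calls.
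\end{appendixproof}

Deleting a vertex can destroy one bad cycle and leave another in its place. The next lemma shows that one fixed system of cycles nevertheless accounts for all choices, up to a bounded error. Let $\psi(s)=s+\phi(2s+1)$.

\begin{lemmarep}\label{lem:sources}
There are a set $R\subseteq V$ and bad cycles $Z_r\ni r$ $(r\in R)$ with congestion $2$ such that the following holds. Every $S\subseteq V$ has a superset $S'$ with $|S'|\leq\psi(|S|)$ such that every vertex outside $\cl(S')$ is reachable from $R\setminus S$ in $G-S$.
\end{lemmarep}
\begin{appendixproof}
Take a longest list $\mathcal Z$ of bad cycles with congestion $2$, and choose a vertex on each entry. Let $R$ be the set of chosen vertices, and let $Z_r$ be an entry on which $r$ was chosen.

Given $S$, let $U$ consist of the vertices of $G-S$ that are not reachable there from $R\setminus S$. An entry of $\mathcal Z$ that avoids $S$ also avoids $U$. At most $2|S|$ entries meet $S$. Replacing them by any list of bad cycles of $G[U]$ with congestion $2$ preserves congestion $2$. By maximality of $\mathcal Z$, no such list has $2|S|+1$ entries.

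By Fact~\ref{fact:ep}, a set $F$ of size at most $\phi(2|S|+1)$ meets all bad cycles of $G[U]$. Let $S'=S\cup F$. A vertex outside $\cl(S')$ is reachable in $G-S'$ from a bad cycle of $G-S'$. This cycle is not contained in $U$, so it is reachable from $R\setminus S$ in $G-S$.
\end{appendixproof}

To prove the next theorem, we represent connected free sets by walks in a doubled graph. To these walks we apply the scheme of \citet{reedwood}, which was used for directed graphs by \citet{mprs}: cut a path into well-connected pieces, link the pieces, and distinguish whether the linkages intersect heavily.

\begin{theoremrep}\label{thm:structure}
For every $k\geq2$ there is a number $g(k)$ such that the following hold for every signed graph $G$.
\begin{enumerate}
\item If $w(G)>g(k)$, there are $k$ pairwise intersecting connected free sets with congestion $36$.
\item If $\lambda(G)>g(k)$, there are a recursive block $C$ and $k$ connected free sets with congestion $3$, each of which meets $\widehat C$.
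\end{enumerate}
\end{theoremrep}
\begin{appendixproof}
By repeated use of the bipartite Ramsey theorem, there is a $b\geq k$ with the following property. Any $\binom k2$ lists of $b$ sets have sublists of length $k$ such that, for any two of the sublists, either every set of the first meets every set of the second, or no set of the first meets any set of the second. Let $s=kb$ and $g(k)=3\psi(s)+1$. Take $R$ and the cycles $Z_r$ from Lemma~\ref{lem:sources}.

For item 2, let $\rho(\widehat C)>g(k)$. If a set $S$ with $|S|<k$ met all paths from $R$ to $\widehat C$, we would have $\widehat C\subseteq\cl(S')$ and so $\rho(\widehat C)\leq\psi(k)$. By Menger's theorem there are thus $k$ disjoint paths from $R$ to $\widehat C$. Add to each path the cycle $Z_r$ of its first vertex $r$.

We prove item 1 in five steps.

\emph{Step 1: the doubled graph.} The directed graph $G^*$ has vertices $\dn v$ and $\up v$ for each $v\in V$, both of which \emph{project} to $v$. Its arcs are:
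\begin{itemize}
\item $\dn u\to\dn v$ and $\up v\to\up u$, for each arc $u\to v$ of $G$;
\item $\dn u\to\up v$, whenever $u$ and $v$ are equal or adjacent in $H$;
\item $\up r\to\dn r$, for $r\in R$.
\end{itemize}
The vertices $\dn r$ with $r\in R$ are \emph{terminals}. A walk is \emph{anchored} if it starts and ends at terminals.

The projection of an anchored walk is connected. Every maximal run of $\downarrow$-vertices on the walk starts at a copy of a vertex of $R$, and every maximal run of $\uparrow$-vertices ends at one. Hence every vertex of the projection is reachable from $R$ by a path of $G$ inside the projection. Adding $Z_r$ for each $r\in R$ in the projection therefore gives a connected free set.

\emph{Step 2: large components.} By Lemma~\ref{lem:halve}, some $W\subseteq V$ is not halved by any set of size at most $\psi(s)$. Let $X$ be a set of at most $s$ vertices of $G^*$. Let $S$ be its projection, and take $S'$ from Lemma~\ref{lem:sources}. Some component $J$ of $H-\cl(S')$ contains more than half of $W$.

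Each $v\in J$ is reached by a path of $G-S$ from some $r\in R$. This gives a closed walk $\dn r,\ldots,\dn v,\up v,\ldots,\up r,\dn r$ in $G^*-X$. For adjacent $u,v\in J$, there are arcs $\dn u\to\up v$ and $\dn v\to\up u$. So all copies of vertices of $J$ lie in one strong component $\beta(X)$ of $G^*-X$, and $\beta(X)$ contains a terminal.

Each $\beta(X)$ contains $\dn v$ for more than half of the $v\in W$. Hence any two of these components intersect, and $X\subseteq X'$ implies $\beta(X')\subseteq\beta(X)$.

\emph{Step 3: disjoint paths.} Consider the paths of $G^*$ that meet some $\beta(X)$ exactly in their last vertex, and let $P$ be a longest one. Then $P$ meets every $\beta(X')$. Otherwise we could continue $P$ inside $\beta(X)$ until it first reaches $\beta(X')$, and obtain a longer such path.

Call a subpath \emph{large} if it meets $\beta(X)$ whenever $|X|<b$. Repeatedly remove from $P$ its shortest large initial segment, obtaining $P_1,P_2,\ldots$. Without its last vertex, $P_i$ is not large. So $P_i$ misses $\beta(X_i)$ for some $X_i$ with $|X_i|\leq b$. If the process stopped after $j<k$ segments, the remainder would miss $\beta(X_0)$ for some $X_0$ with $|X_0|<b$. Then $P$ would miss $\beta(X_0\cup\cdots\cup X_j)$, although this union has size at most $s$. So we obtain disjoint large paths $P_1,\ldots,P_k$.

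\emph{Step 4: linking the paths.} Fix $i<j$ and take three disjoint copies of $G^*$. Add an arc from the first to the second copy of each vertex of $P_i$, and from the second to the third copy of each vertex of $P_j$.

Fewer than $b$ vertices cannot separate the terminals of the first copy from those of the third. Indeed, if $X$ is the corresponding set in $G^*$, then $\beta(X)$ is strongly connected, contains a terminal, and meets $P_i$ and $P_j$. Menger's theorem gives $b$ disjoint paths. In $G^*$ they form a list $\mathcal W_{ij}$ of $b$ anchored walks with congestion $3$, each meeting $P_i$ and $P_j$.

\emph{Step 5: forming the sets.} Apply the choice of $b$ to the lists $\mathcal W_{ij}$. Suppose first that there are sublists $Q_1,\ldots,Q_k$ and $Q'_1,\ldots,Q'_k$ of two different lists such that every $Q_i$ meets every $Q'_j$. Let $Y_i=Q_i\cup Q'_i$.

Otherwise we can choose pairwise disjoint walks $Q_{ij}=Q_{ji}\in\mathcal W_{ij}$. Let $P'_i$ be the subpath of $P_i$ between its first and last vertices on $\bigcup_{j\neq i}Q_{ij}$, and let $Y_i=P'_i\cup\bigcup_{j\neq i}Q_{ij}$. The path $P'_i$ extends to an anchored walk inside $Y_i$, by an initial segment of some $Q_{ij}$ and a final segment of some $Q_{ij'}$.

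In both cases the $Y_i$ pairwise intersect and have congestion $6$, and each is a union of anchored walks with connected projection. Let $U_i$ be the projection of $Y_i$ together with the cycles $Z_r$ of the vertices $r\in R$ in that projection. By Step~1, $U_i$ is connected and free. A vertex lies in at most $12$ projections and on at most two cycles $Z_r$. So it lies in at most $12+2\cdot12=36$ of the sets $U_i$.
\end{appendixproof}

\section{Parametrized Complexity of Stable Fixpoints}\label{sec:complexity}

\subsection{Preliminaries on Parametrized Complexity}

We use the standard notions of \citet{flumgrohe}. \textsc{Clique} is $\mathsf W[1]$-complete, counting cliques is $\#\mathsf W[1]$-complete, and \textsc{Dominating Set} is $\mathsf W[2]$-complete. Satisfiability of a system of explicitly listed constraints is in $\mathsf W[1]$ when the numbers of variables and constraints form the parameter.

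\begin{definition}
Let $\Cc$ be a class of pairs $(G,h)$, where $G$ is a signed graph and $h\in\mathbb N\cup\{\infty\}$. An instance $I$ of $\Stable(\Cc)$ consists of a pair $(G,h)\in\Cc$, lattices $\Lc_v$ of height at most $h$ given by their order tables, and a Boolean circuit computing an approximator that respects $G$. The question is whether there is a stable fixpoint. The problem $\#\Stable(\Cc)$ asks for their number. The parameter is $|V|+h$ if $h$ is finite, and $|V|$ otherwise.
\end{definition}

The conditions on an instance are a promise and need not be verified. Only the factors $\Lc_v$ are listed, so $\Lc$ can be exponentially larger than the input size $|I|$.

\subsection{Reasoning along a Decomposition}

Each case of Proposition~\ref{prop:ci} gives an algorithm.

\begin{propositionrep}\label{prop:alg}
Given $k,\ell\geq1$ and an instance $I$ with $w(G)\leq k$ and $\min\{h,\lambda(G)\}\leq\ell$, the stable fixpoints can be counted in time $|I|^{O(k\ell)}$.
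\end{propositionrep}
\begin{appendixproof}
We use dynamic programming on a tree decomposition \citep{yannakakis} in the following form. Suppose that each constraint of a system has its variables in some bag. Suppose also that each bag has a list of tuples that includes the restrictions of all solutions. Delete duplicates and the tuples that violate a constraint inside their bag. The solutions then correspond bijectively to the choices of one tuple per bag that agree on adjacent bags. These choices are counted from the leaves upward, in time polynomial in the total length of the lists.

Let $N=\max_v|\Lc_v|$, and compute the decomposition of Lemma~\ref{lem:halve}.

Suppose that $h\leq\ell$. Use the system \eqref{eq:history}, with the history of each vertex as one variable. Every family lies in a bag. The history of a vertex is specified by the times and new values of its at most $\ell$ changes, so there are at most $(TN+1)^\ell$ candidates. Here $T\leq|V|N$. By Lemma~\ref{lem:determine}, we can compute for each bag a list of length at most $(TN+1)^{\ell(3k+1)}$.

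Otherwise $\lambda(G)\leq\ell$, and we use the block equations of Lemma~\ref{lem:blocks}. Add to each bag $B$ the scopes of all recursive blocks $C$ that meet $B$. The original bags meeting $C$ form a subtree, and for each $u\in\widehat C$ one of them contains $u$. So the result is a tree decomposition, and it has the scope of every block inside a bag.

Let $B\subseteq\cl(S)$ with $|S|\leq3k+1$. If $C$ meets $B$ but not $S$, then \eqref{eq:closure} and strong connectivity give $\widehat C\subseteq\cl(S)$. At most $|S|$ blocks meet $S$. For each recursive one, exhaustive search finds at most $\ell$ vertices whose closure contains its scope. The enlarged bag thus lies in the closure of at most $(3k+1)(\ell+1)$ known vertices. Lemma~\ref{lem:determine} gives a list of length at most $N^{(3k+1)(\ell+1)}$.
\end{appendixproof}

\subsection{Encoding Problems in a Given Graph}

For the lower bounds we must build approximators on a graph whose arcs and signs we cannot choose. We let each $\Lc_v$ be a product of lattices, called the \emph{fields} of $v$. A field that is to be used over a negative arc comes with an order-reversing involution $\neg$. On a flat lattice, and on the Boolean lattice $\{0,1\}$, this involution exchanges bottom and top and fixes all other elements.

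The \emph{read} of a field $f$ of $u$ over an arc $u\to v$ is $x_f$ if the arc is positive, and $\neg y_f$ if it is negative. If every field of $v$ is defined by a monotone function of reads at $v$, we obtain an approximator that respects $G$. Lemma~\ref{lem:blocks} also applies with the fields as coordinates. In particular, for a field that lies on no cycle of positive reads, stability demands only that its defining equation hold at $(x,x)$.

A \emph{test} at $v$ is a monotone Boolean function of reads at $v$. A \emph{requirement} prescribes the value of a test at $(x,x)$. A stable fixpoint is \emph{accepted} if it meets all requirements.

\begin{lemmarep}\label{lem:require}
Let an approximator be given by fields, together with a set of requirements.
\begin{enumerate}
\item If $G=\Go$, one can add at most four Boolean fields per vertex so that the new stable fixpoints restrict bijectively to the accepted ones.
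\item If $G=\Gb$ and $p\geq2$, one can add fields, whose product at each vertex has height at most $6$ and size at most $4p^2$, so that the number of new stable fixpoints is congruent modulo $p$ to the number of accepted ones.
\end{enumerate}
\end{lemmarep}
\begin{appendixproof}
Choose a maximal collection of disjoint odd cycles for item 1, or of disjoint bad cycles for item 2. Every vertex reaches a chosen cycle. Choose a root on each of these cycles. Give every other vertex one outgoing arc: its arc on the chosen cycle if it lies on one, and otherwise the first arc of a shortest path to the chosen cycles. These arcs form trees directed towards the roots.

Give each $v$ Boolean fields $e^0_v$ and $e^1_v$, defined by expressions $E^0_v$ and $E^1_v$. The expression $E^0_v$ is the disjunction of
\begin{itemize}
\item the tests at $v$ that are required to be $0$,
\item the reads of $e^0_u$ over positive tree arcs $u\to v$, and
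\item the reads of $e^1_u$ over negative tree arcs $u\to v$.
\end{itemize}
The expression $E^1_v$ is the conjunction of the same items with $0$ and $1$ exchanged. By induction on the trees, $(e^0_r,e^1_r)=(0,1)$ holds at a root $r$ exactly when all requirements in its tree are met.

Give the vertices of each chosen cycle two more fields, $f^0$ and $f^1$. They are Boolean if the cycle is odd, and flat with $p$ elements otherwise. At a non-root, each is defined as the read of the same field over the incoming cycle arc. At the root $r$, with $a^0,a^1$ denoting these reads, put
\[f^0_r=E^0_r\sqcap a^0,\qquad f^1_r=E^1_r\sqcup a^1,\]
where $0$ and $1$ are identified with $\bot$ and $\top$.

The old fields do not read the new ones, and the new ones lie on no cycle of positive reads. So the extensions of an old stable fixpoint are the solutions of the new equations. If $E^i_r=i$, the equations for $f^i$ have one solution. If $E^i_r\neq i$, they reduce to $f^i_r=\neg f^i_r$ on an odd cycle, which has no solution, and to $f^i_r=f^i_r$ otherwise, which has $p$ solutions. Both claims follow.
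\end{appendixproof}

A \emph{register lattice} for a non-empty set $D$ is a lattice $K\supseteq D$ with an order-reversing involution that fixes each element of $D$. Then $D$ is an antichain, and reading an element of $D$ returns it unchanged over arcs of either sign. The flat lattice over $D$ is an example.

\begin{lemmarep}\label{lem:register}
Let $K$ be a register lattice for $D$, and let $U_1,\ldots,U_k$ be non-empty connected free sets. For $i<j$ let $\Theta_{ij}\subseteq D^2$, with $\Theta_{ij}=D^2$ if $U_i\cap U_j=\emptyset$. There is an approximator with one field $r_{i,v}$ over $K$ for each $i$ and $v\in U_i$, and a set of requirements, whose accepted stable fixpoints are exactly the assignments
\[r_{i,v}=a_i\ \ (v\in U_i),\qquad\text{where } a\in D^k \text{ and }(a_i,a_j)\in\Theta_{ij}\text{ for all }i<j.\]
Each test uses at most two reads, and the number of tests is bounded in terms of $G$ and $k$.
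\end{lemmarep}
\begin{appendixproof}
In $G[U_i]$, take a maximal collection of disjoint bad cycles. Since $U_i$ is free, all its vertices are reachable from them. So we can choose for each $v\in U_i$ an incoming arc from $U_i$ such that these cycles are the only cycles of chosen arcs. Define $r_{i,v}$ as the read of register $i$ over the chosen arc. There is no cycle of positive reads, so every solution of these equations is stable.

For every read $z$ of a register at any vertex, require the test ``$z\geq a$ for some $a\in D$'' to be true and the test ``$z>a$ for some $a\in D$'' to be false. Together they say that $z\in D$. Let $\Theta_{ii}$ be equality on $D$. For all reads $z,z'$ of registers $i\leq j$ at a common vertex, require that $(z,z')\geq(a,a')$ for some $(a,a')\in\Theta_{ij}$. For elements of $D$, this says that $(z,z')\in\Theta_{ij}$.

The assignments in the statement solve the equations and meet the requirements. Conversely, in an accepted fixpoint every field equals a read and so lies in $D$. If $u\in U_i$ belongs to the family of $v$, the value $r_{i,u}$ occurs as a read of register $i$ at $v$; for $u=v$, use the chosen arc. Since $U_i$ is connected, register $i$ therefore has a constant value $a_i$. A vertex of $U_i\cap U_j$ enforces $(a_i,a_j)\in\Theta_{ij}$.
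\end{appendixproof}

The last construction uses the minimality of stable fixpoints. It lets registers interact through a recursive block, however far apart they enter it.

\begin{lemmarep}\label{lem:bus}
In Lemma~\ref{lem:register}, suppose that every $U_i$ meets the scope of a recursive block $C$. Let $M$ be a lattice and let $\gamma_1,\ldots,\gamma_k:K\times M\to M$ be monotone. Call $m\in M$ \emph{closed for} $a\in D^k$ if $\gamma_i(a_i,m)\leq m$ for all $i$. By adding a field over $M$ to each vertex of $C$, and one requirement, we can ensure that a previously accepted tuple $a$ has one accepted extension if $\top$ is the only element closed for $a$, and none otherwise.
\end{lemmarep}
\begin{appendixproof}
As $C$ is recursive, every vertex of $\widehat C$ is a parent of a vertex of $C$. So some $v_i\in C$ has a read $z_i$ of register $i$. For $v\in C$ define
\[m_v=\bigsqcup_{u}\Big(m_u\sqcup\bigsqcup_{i:\,v_i=v}\gamma_i(z_i,m_u)\Big),\]
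where $u$ ranges over the vertices of $C$ with a positive arc to $v$, and $m_u$ is read over that arc.

Fix the registers at $a$. In a solution, $m_u\leq m_v$ along every positive arc of $C$, so all $m_v$ have a common value $m$. The equations then say precisely that $m$ is closed for $a$. By Lemma~\ref{lem:blocks}, stability selects the least solution. Require one of the reads of the new field to be $\top$.
\end{appendixproof}

We call the added fields a \emph{bus}. Several buses can be added to the same block. Maps $\gamma_i$ that we do not specify are constantly $\bot$.

\subsection{The Classification}

Call $\Cc$ \emph{o-bounded} if $w(\Go)$ and $\min\{h,\lambda(\Go)\}$ are bounded over all $(G,h)\in\Cc$. Define \emph{b-bounded} in the same way with $\Gb$.

\begin{theoremrep}\label{thm:main}
Let $\Cc$ be a recursively enumerable class of pairs $(G,h)$ with $80\leq h\leq\infty$.
\begin{enumerate}
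\item $\Stable(\Cc)$ is solvable in polynomial time if $\Cc$ is o-bounded. Otherwise it is $\mathsf W[1]$-hard.
\item If $\lambda(\Go)$ is unbounded over the pairs $(G,\infty)\in\Cc$, then $\Stable(\Cc)$ is $\mathsf W[2]$-hard. If it is bounded over these pairs and $\Cc$ has bounded in-degree, then $\Stable(\Cc)$ is in $\mathsf W[1]$.
\item $\#\Stable(\Cc)$ is solvable in polynomial time if $\Cc$ is b-bounded. Otherwise it is $\#\mathsf W[1]$-hard under fixed-parameter Turing reductions.
\end{enumerate}
\end{theoremrep}
\begin{appendixproof}
The polynomial cases follow from Lemma~\ref{lem:prune} and Proposition~\ref{prop:alg}.

\emph{Hardness in item 1.} Let $k\geq3$, and let $\Gamma$ be an undirected graph with $\nu\geq2$ vertices, none of them isolated. Let $D$ be the set of ordered pairs of adjacent vertices. Take one variable over $D$ for each of the $\kappa=\binom k2$ pairs of positions in a $k$-tuple. Two variables that share a position must agree on the vertex in that position. This gives $q\leq\kappa^2$ equations
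\[\alpha(a_i)=\alpha'(a_j)\qquad(i<j),\tag{$\dagger$}\]
where $\alpha$ and $\alpha'$ each select an entry of a pair. The solutions correspond bijectively to the ordered $k$-cliques of $\Gamma$.

Since $\Cc$ is not o-bounded, Theorem~\ref{thm:structure} provides a pair $(G,h)\in\Cc$ of one of two kinds.
\begin{enumerate}
\item[(a)] $\Go$ has $\kappa$ pairwise intersecting connected free sets with congestion $36$.
\item[(b)] $h\geq2q+12$, and $\Go$ has $\kappa$ connected free sets with congestion $3$ that all meet the scope of one recursive block.
\end{enumerate}
Both conditions are decidable. Enumerating $\Cc$ thus finds such a pair, and the sets, in time bounded by a computable function of $k$. Give the vertices outside $\Go$ one-element lattices and work in $\Go$. Let $K$ be flat over $D$.

In case (a), apply Lemma~\ref{lem:register} with the relations given by $(\dagger)$. The registers at a vertex have total height at most $72$.

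In case (b), apply Lemma~\ref{lem:register} with all relations equal to $D^2$. For each equation $(\dagger)$ add a bus with $M=K$, with $\gamma_i(z,m)=z$, and with
\[\gamma_j(z,m)=\begin{cases}\top&\text{if }\alpha(a)=\alpha'(a')\text{ for some }a,a'\in D\text{ with }a\leq m,\ a'\leq z,\\ \bot&\text{otherwise.}\end{cases}\]
Every closed element is at least $a_i$. If the equation holds, it must therefore be $\top$. If the equation fails, $a_i$ itself is closed. The fields at a vertex have total height at most $6+2q$.

In both cases, finish with Lemma~\ref{lem:require}(1). The heights stay at most $h$, and the stable fixpoints correspond bijectively to the ordered $k$-cliques.

It remains to bound the size of the lattices. In case (a), each has size $\nu^{O(1)}$. In case (b), the product of the $q$ buses would be too large, so we combine them into one. Let $M$ be the lattice obtained by stacking $q$ copies $K_1,\ldots,K_q$ of $K$, with the top of $K_t$ identified with the bottom $\bot_{t+1}$ of $K_{t+1}$. It has height $2q$ and size at most $q|K|$. If $\gamma^t_i$ are the maps of the $t$-th bus and $\top_t$ is the top of $K_t$, put
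\[\gamma_i(z,m)=\bigsqcup_{t:\ \bot_t\leq m}\gamma^t_i(z,m\sqcap\top_t).\]
These maps are monotone. Every $m\neq\top$ lies in $K_t\setminus\{\top_t\}$ for exactly one $t$. The terms with smaller index are at most $\bot_t\leq m$, and there are no terms with larger index. So $m$ is closed for the combined bus exactly when it is closed for the $t$-th bus. Thus $\top$ is the only closed element exactly when all equations hold, and we use this single bus in place of the $q$ separate ones.

All tests and maps $\gamma_i$ have at most two arguments and can be tabulated. The instance is therefore computed in time $f(k)\nu^c$, for a computable $f$ and an absolute constant $c$.

\emph{Hardness in item 3.} Use the same constructions in $\Gb$, and finish with Lemma~\ref{lem:require}(2). The heights are at most $78$ in case (a) and $2q+12$ in case (b). One query gives the number of ordered $k$-cliques modulo $p$. This number is at most $\nu^k$. The Chinese remainder theorem recovers it from its residues modulo the first $k\lceil\log_2\nu\rceil+1$ primes.

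\emph{Hardness in item 2.} Let $\Gamma$ be a graph on $D=\{1,\ldots,\nu\}$, and let $k\geq2$. As before, find $(G,\infty)\in\Cc$ such that $\Go$ has $k$ sets as in Theorem~\ref{thm:structure}(2). Install $k$ unconstrained flat registers over $D$, and one bus over the chain $M=\{0,\ldots,\nu\}$. Let $\gamma_i(z,m)$ be the largest $l\in D$ with $l\leq m+1$ that is equal or adjacent to some $a\in D$ lying below or at $z$ in $K$. Let it be $0$ if there is no such $l$.

These maps are monotone. An element $m<\nu$ is closed for $(a_1,\ldots,a_k)$ exactly when no $a_i$ dominates the vertex $m+1$. By Lemmas~\ref{lem:bus} and~\ref{lem:require}, the resulting instance has a stable fixpoint exactly when $\Gamma$ has a dominating set of size at most $k$. Its lattices have size $O(\nu^4)$.

\emph{Membership in item 2.} Restrict the instance to $\Go$. If $h$ is finite, then $T\leq h|V|$. So \eqref{eq:history} is a system in at most $|V|(h|V|+1)$ variables $z^t_v$, with as many constraints. These have bounded arity and can be listed in polynomial time.

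If $h=\infty$, use the block equations of Lemma~\ref{lem:blocks}. The equation of a non-recursive block has bounded arity. The scope of a recursive block has bounded rank, so Lemma~\ref{lem:determine} gives polynomially many candidate tuples for it. Keep those that satisfy the block's equation. In both cases we obtain an equivalent system of explicitly listed constraints, with numbers of variables and constraints bounded in the parameter.
\end{appendixproof}

\begin{example}
For the graphs of Example~\ref{ex:sun}, existence of a stable fixpoint is polynomial on the pairs $(G_n,80)$, $\mathsf W[1]$-complete on the pairs $(G_n,n+80)$, and $\mathsf W[2]$-hard on the pairs $(G_n,\infty)$. By contrast, the equations $x=A(x,x)$ form a constraint system of treewidth at most $3$ on these graphs, which is solvable in polynomial time at every height.
\end{example}

One might hope to do better with independencies that hold only in certain contexts. A general way to record them is a \emph{factorised representation}, or d-representation \citep{berkholz}. This is a circuit that builds a set of tuples from single assignments $v\mapsto a$. Its gates take unions of sets over the same coordinates, or products of sets over disjoint coordinates. Different branches may split the coordinates differently. We regard the empty set, and sets over no coordinates, as having constant size.

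\begin{corollaryrep}\label{cor:fact}
Let $\Cc$ be any class of pairs $(G,h)$ with $80\leq h\leq\infty$. The restrictions to $\Go$ of the stable fixpoints have factorised representations of size polynomial in $|I|$, over all instances $I$ of $\Stable(\Cc)$, if and only if $\Cc$ is o-bounded.
\end{corollaryrep}
\begin{appendixproof}
If $\Cc$ is o-bounded, run the dynamic programme of Proposition~\ref{prop:alg} on $\Go$ with unions and Cartesian products in place of sums and products. Output the value of each coordinate at its topmost bag.

For the converse we use two results of \citet[Lemma~5 and Theorem~7]{berkholz}. First, projection onto a set of coordinates does not increase the size of a representation. Second, for every $k$ there are arbitrarily large graphs with $e$ edges whose ordered $k$-cliques require size $\Omega(e^{k/2}/\log^{3k-1}e)$.

Delete the isolated vertices of such a graph and apply the construction for Theorem~\ref{thm:main}(1). Recursive enumerability is not needed, since we only use the existence of the instance. Its size is at most $f(k)e^c$, with $c$ independent of $k$. Each vertex of the clique is a function of one fixed coordinate of the stable fixpoint. Project a representation onto these coordinates, and replace each input by the product of the at most $k$ assignments that it determines. This represents the ordered cliques and increases the size by a factor $O(k)$. As $k$ is arbitrary, no polynomial bound can hold.
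\end{appendixproof}

\section{Application to Logic Programs}\label{sec:lp}

A \emph{program over $G$} is a normal logic program $\Pc$ whose atoms are divided into possibly empty modules $\mathcal A_v$, $v\in V$. An atom of $\mathcal A_u$ may occur positively (negatively) in the body of a rule with head in $\mathcal A_v$ only if $G$ has a positive (negative) arc $u\to v$. Then $A_\Pc$ respects $G$ on $\bigotimes_v2^{\mathcal A_v}$. Let $\mu$ be the largest size of a module, and let $\|\Pc\|$ be the size of the program together with its modules and $G$.

With one atom per module, Lemma~\ref{lem:prune} and Proposition~\ref{prop:alg} decide consistency in time $\|\Pc\|^{O(w(\Go)+1)}$. This is polynomial for stratified programs, for programs without odd cycles, for programs in which boundedly many atoms meet all bad cycles, and for programs whose moral graphs have bounded treewidth.

For larger modules, the natural aim is a running time polynomial in $\|\Pc\|$ and in the number $2^\mu$ of interpretations of a module. A powerset lattice has only logarithmic height, so one might expect the load to be harmless here. It is not, because the \emph{order} in which $b$ atoms are derived can encode one of $b!$ messages.

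\begin{theoremrep}\label{thm:lp}
Assume $\mathsf{FPT}\neq\mathsf W[1]$, and let $\mathcal G$ be a recursively enumerable class of signed graphs. The following are equivalent.
\begin{enumerate}
\item $w(\Go)$ and $\lambda(\Go)$ are bounded on $\mathcal G$.
\item Existence of a stable model for programs over graphs in $\mathcal G$ is decidable in time $(2^\mu\|\Pc\|)^{O(1)}$.
\item It is decidable in time $f(|V|)\cdot(2^\mu\|\Pc\|)^{O(1)}$ for some computable $f$.
\end{enumerate}
\end{theoremrep}
\begin{appendixproof}
Item 1 implies item 2 by Lemma~\ref{lem:prune} and Proposition~\ref{prop:alg}, and item 2 implies item 3. Suppose that item 1 fails. We adapt the reduction from \textsc{Clique} in the proof of Theorem~\ref{thm:main}(1), keeping its notation, so that all fields are powerset lattices.

\emph{Registers.} Let $\ell=\lceil\log_2|D|\rceil$, and let $K$ be the powerset of $\{1,\ldots,\ell\}\times\{0,1\}$, with
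\[\neg X=\{(l,\epsilon):(l,1-\epsilon)\notin X\}.\]
This involution fixes the $2^\ell$ graphs of functions $\{1,\ldots,\ell\}\to\{0,1\}$. Identify $D$ with some of them. Then $K$ is a register lattice of size at most $4|D|^2$. Case (a) needs no other change at this stage.

\emph{Buses.} In case (b), let $b$ be least with $b!\geq\nu$. Assign distinct permutations $\pi_u$ of $\{1,\ldots,b\}$ to the vertices $u$ of $\Gamma$. For each equation $\alpha(a_i)=\alpha'(a_j)$, use a separate bus over the powerset of $\{s_1,\ldots,s_b,t_1,\ldots,t_b\}$. Its maps are the least ones satisfying the following, for all $a\in D$ with $a\leq z$ and all $l\leq b$:
\begin{align*}
t_{\pi(1)},\ldots,t_{\pi(l-1)}\in m&\ \Longrightarrow\ s_{\pi(l)}\in\gamma_i(z,m), &&\text{where }\pi=\pi_{\alpha(a)},\\
s_{\pi(1)},\ldots,s_{\pi(l)}\in m&\ \Longrightarrow\ t_{\pi(l)}\in\gamma_j(z,m), &&\text{where }\pi=\pi_{\alpha'(a)}.
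\end{align*}
Thus register $i$ sends its permutation one entry at a time, and register $j$ acknowledges the entries that it expects.

Let $\pi=\pi_{\alpha(a_i)}$ and $\pi'=\pi_{\alpha'(a_j)}$. If $\pi=\pi'$, induction on $l$ shows that a closed set contains all $2b$ atoms. Otherwise let $l$ be the first position at which they differ. The proper subset
\[\{s_{\pi(1)},\ldots,s_{\pi(l)},t_{\pi(1)},\ldots,t_{\pi(l-1)}\}\]
is closed: a further $s$-atom would need $t_{\pi(l)}$, a further $t$-atom would need $s_{\pi'(l)}$, and neither is present. So the bus enforces exactly its equation.

The product of the $q$ buses has size $4^{qb}$. Since $y^j\leq\exp(y)\,j!$ for $y\geq0$, and $(b-1)!<\nu$,
\[4^{qb}=4^q\,(4^q)^{b-1}\leq4^q\exp(4^q)\,\nu.\]
The exponent of $\nu$ is therefore independent of the number of buses.

\emph{Rules.} Apply Lemma~\ref{lem:require}(1) separately to each requirement. The number of Boolean fields that this adds is bounded in terms of $k$. Regard the ground elements of the fields of $v$ as the atoms of $\mathcal A_v$. Then $2^\mu\leq f'(k)\nu^{O(1)}$ for a computable $f'$.

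Membership of an element in a read is a positive literal if the arc is positive, and a negative literal if it is negative. Each test, and each output atom of a map $\gamma_i$, is a monotone function of at most two reads. It therefore has a disjunctive normal form in such literals of size $\nu^{O(1)}$. Register and bus atoms are defined by disjunctions of these functions and of single literals. The definition of an atom from Lemma~\ref{lem:require} now involves at most one test, and otherwise only single literals. So every atom has a defining disjunctive normal form of size $f''(k)\nu^{O(1)}$, computable within the same bound.

One rule for each disjunct gives a program over $G$ whose approximator is the one constructed. Its stable models correspond to the ordered $k$-cliques of $\Gamma$. Item 3 would thus make \textsc{Clique} fixed-parameter tractable.
\end{appendixproof}

\section{Related Work}\label{sec:related}

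Our starting point is the operator-based independence of \citet{heyninck}. There, the output of the operator on the pivot depends only on the pivot, so no recursion can cross from one side to the other and histories are not needed. His parameter, the CIT-size, bounds both the size and the number of the leaves of a decomposition. We allow arbitrary pivots and any number of bags. The splitting results of \citet{vennekens} underlie Lemma~\ref{lem:blocks}.

Theorem~\ref{thm:main} is modelled on the classification of constraint problems by \citet{grohe}. For ordinary fixpoints of Boolean networks, \citet{kosub} and \citet{homan} proved dichotomies over minor-closed classes of undirected graphs. Those results also classify the admissible local functions, but they involve neither least fixpoints nor lattice height. We know of no earlier classification of the stable semantics over arbitrary classes of signed directed graphs.

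Conditioning on everything that a set determines goes back to D-separation \citep{geiger}. Measuring a bag by the number of variables that determine it is the idea of the closure tree-width of \citet{adler}, who proved tractability and an approximation algorithm for queries with functional dependencies. Causal treewidth \citep{darwiche} has a similar motivation. Pivot width applies this idea to a closure under which positive cycles are determined too. Treating a strong component as one unit is familiar from cyclic graphical models \citep{forre}. Theorem~\ref{thm:main} shows when doing so is computationally unavoidable for stable fixpoints.

In answer set programming, \citet{backdoors} study small sets that meet all bad cycles, and \citet{fichte} study treewidth. For programs over single atoms they obtain fixed-parameter algorithms, whereas our algorithm is polynomial for each fixed width. \citet{hecher} showed that derivation orders force a $2^{\Omega(k\log k)}$ dependence on the treewidth $k$ under the exponential time hypothesis. The buses in Theorem~\ref{thm:lp} draw on the same source of information, within a prescribed graph. None of our results uses that hypothesis.

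The path through all large components in the proof of Theorem~\ref{thm:structure} is a standard device, used for directed graphs by \citet{kk}. The final case distinction follows \citet{reedwood} and \citet{mprs}. Their theorems do not give what we need directly, since each of our sets must be fed by bad cycles of its own. Lemma~\ref{lem:sources} and the anchored walks provide this.

\section{Conclusion}\label{sec:conclusion}

For symmetric approximators over explicitly given finite lattices, there are two ways to decompose stable reasoning along a graph: condition on values and keep recursive blocks whole, or condition on histories and pay for the height of the lattices. On recursively enumerable classes with height bounds of at least $80$, these two methods cover every tractable case unless $\mathsf{FPT}=\mathsf W[1]$.

Several questions remain. We have not optimised the constant $80$ or the function $g$. Our lower bounds need lattices of unbounded cardinality, so they do not classify programs with one atom per vertex. The exact complexity of the $\mathsf W[2]$-hard cases is open. It would also be useful to have corresponding classifications for partial stable fixpoints and for non-deterministic operators.

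\begin{thebibliography}{99}

\bibitem[Adler(2008)]{adler}
Adler, I. 2008. Tree-width and functional dependencies in databases. In \emph{Proc.\ PODS}, 311--320.

\bibitem[Berkholz and Vinall-Smeeth(2022)]{berkholz}
Berkholz, C.; and Vinall-Smeeth, H. 2022. A dichotomy for succinct representations of homomorphisms. arXiv:2209.14662v1. Conference version in \emph{Proc.\ ICALP 2023}.

\bibitem[Darwiche(2022)]{darwiche}
Darwiche, A. 2022. Causal inference using tractable circuits. arXiv:2202.02891.

\bibitem[Denecker et~al.(2000)]{dmt}
Denecker, M.; Marek, V.; and Truszczy\'nski, M. 2000. Approximations, stable operators, well-founded fixpoints and applications in nonmonotonic reasoning. In \emph{Logic-Based Artificial Intelligence}, 127--144. Springer.

\bibitem[Fages(1994)]{fages}
Fages, F. 1994. Consistency of Clark's completion and existence of stable models. \emph{Methods of Logic in Computer Science}, 1: 51--60.

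\bibitem[Fichte et~al.(2017)]{fichte}
Fichte, J.~K.; Hecher, M.; Morak, M.; and Woltran, S. 2017. Answer set solving with bounded treewidth revisited. In \emph{Proc.\ LPNMR}, 132--145.

\bibitem[Fichte and Szeider(2015)]{backdoors}
Fichte, J.~K.; and Szeider, S. 2015. Backdoors to tractable answer set programming. \emph{Artificial Intelligence}, 220: 64--103.

\bibitem[Flum and Grohe(2006)]{flumgrohe}
Flum, J.; and Grohe, M. 2006. \emph{Parameterized Complexity Theory}. Springer.

\bibitem[Forr\'e and Mooij(2017)]{forre}
Forr\'e, P.; and Mooij, J.~M. 2017. Markov properties for graphical models with cycles and latent variables. arXiv:1710.08775.

\bibitem[Geiger et~al.(1990)]{geiger}
Geiger, D.; Verma, T.; and Pearl, J. 1990. Identifying independence in Bayesian networks. \emph{Networks}, 20(5): 507--534.

\bibitem[Grohe(2007)]{grohe}
Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. \emph{Journal of the ACM}, 54(1).

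\bibitem[Hecher(2022)]{hecher}
Hecher, M. 2022. Treewidth-aware reductions of normal ASP to SAT -- Is normal ASP harder than SAT after all? \emph{Artificial Intelligence}, 304. arXiv:2210.03553.

\bibitem[Heyninck(2024)]{heyninck}
Heyninck, J. 2024. An algebraic notion of conditional independence, and its application to knowledge representation (full version). arXiv:2412.13712.

\bibitem[Homan and Kosub(2008)]{homan}
Homan, C.~M.; and Kosub, S. 2008. Dichotomy results for fixed point counting in Boolean dynamical systems. arXiv:0812.0283.

\bibitem[Kawarabayashi et~al.(2013)]{kkkk}
Kawarabayashi, K.; Kr\'al', D.; Kr\v{c}\'al, M.; and Kreutzer, S. 2013. Packing directed cycles through a specified vertex set. In \emph{Proc.\ SODA}, 365--377.

\bibitem[Kawarabayashi and Kreutzer(2015)]{kk}
Kawarabayashi, K.; and Kreutzer, S. 2015. The directed grid theorem. In \emph{Proc.\ STOC}, 655--664.

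\bibitem[Kosub(2008)]{kosub}
Kosub, S. 2008. Dichotomy results for fixed-point existence problems for Boolean dynamical systems. arXiv:0801.3802.

\bibitem[Masa\v{r}\'{\i}k et~al.(2021)]{mprs}
Masa\v{r}\'{\i}k, T.; Pilipczuk, M.; Rz\c{a}\.zewski, P.; and Sorge, M. 2021. Constant congestion brambles in directed graphs. arXiv:2103.08445.

\bibitem[Pearl(1988)]{pearl}
Pearl, J. 1988. \emph{Probabilistic Reasoning in Intelligent Systems}. Morgan Kaufmann.

\bibitem[Reed and Wood(2012)]{reedwood}
Reed, B.~A.; and Wood, D.~R. 2012. Polynomial treewidth forces a large grid-like-minor. \emph{European Journal of Combinatorics}, 33(3): 374--379.

\bibitem[Vennekens et~al.(2006)]{vennekens}
Vennekens, J.; Gilis, D.; and Denecker, M. 2006. Splitting an operator: Algebraic modularity results for logics with fixpoint semantics. \emph{ACM Transactions on Computational Logic}, 7(4): 765--797.

\bibitem[Yannakakis(1981)]{yannakakis}
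Yannakakis, M. 1981. Algorithms for acyclic database schemes. In \emph{Proc.\ VLDB}, 82--94.

\end{thebibliography}

\end{document}
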